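\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\title{Revealing the Bayes Classifier while Hiding\\ the Class Posterior with Candidate Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Candidate labels, whose extreme cases are ordinary and complementary labels, have been proposed as a way to train a $K$-class classifier without disclosing the class posterior $P(y|x)$.
However, the existing generation model can be inverted.
In this paper, we determine when any model can hide the posterior.
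The annotator may draw a random number of labels from $P(y|x)$ and release an arbitrary message.
If the number of draws is bounded, or even has tail $\exp(-n/\ln^2 n)$, then every protocol that determines the Bayes class also determines almost every posterior, up to a discrete ambiguity.
If the tail may be $\exp(-n/\ln^{2+\varepsilon}n)$, there is a protocol that reveals only the Bayes class and one real number, and reveals the Bayes class alone when its margin is at least $\gamma$.
The exact boundary is the convergence of an explicit series.
Further, for $\gamma\le1/K$, producing such a set of $N$ candidate labels at noise level $\eta\le1/2$ takes $\Theta\bigl(\frac{K-N}{K\gamma^2}\ln\frac{K}{N\eta}\bigr)$ draws on average.
\end{abstract}

\section{Introduction}\label{sec:intro}

A label drawn from the class posterior $P(y|x)$ carries more information than classification needs.
The learner needs only the \textit{Bayes class}, that is, the most probable class of the pattern $x$.
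The probabilities themselves describe the judgment of the annotators or the state of a population, and their owner may wish to withhold them.

\citet{katsura} connected ordinary labels and the \textit{complementary labels} of \citet{ishida} through sets of $N$ \textit{candidate labels}.
They justified their generation model as a means of keeping $P(y|x)$ private, and left the study of other models as future work.
Their model mixes the posterior with the uniform distribution.
Since the mixing weight is known, enough data reveal the posterior exactly.
This raises the question of whether any generation model can teach the classifier and hide the posterior.

An annotator who knows the posterior numerically can release its maximizer.
We consider the usual situation in which the posterior is accessible only through labels drawn from it.
The annotator may request labels one at a time, stop according to any rule, and release any message.
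Majority voting is one such protocol, but the probability that the vote is wrong still depends on the posterior.

This paper shows that the answer is decided by the tail of the number of draws.
Suppose that more than $n$ draws are needed with probability about $e^{-\omega(n)}$.
If
\[
\sum_{n\ge1}\frac{\sqrt{\omega(n)}}{n^{3/2}}=\infty,
\]
then teaching the Bayes class forces the release of all $K-1$ degrees of freedom of the posterior.
If the series converges, a single degree of freedom suffices, and it can be held constant outside an arbitrarily thin neighborhood of the decision boundary.
The protocol that achieves this releases candidate labels in the model of Katsura and Uchida, so their additive losses apply without change.
Its expected number of draws is optimal up to a constant factor for every $N$.

The rest of the paper proceeds as follows.
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} recalls the generation model and the analytic facts that we use.
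Section~\ref{sec:formulation} defines protocols and states the threshold.
Section~\ref{sec:analysis} presents the lemmas behind it, the protocol, and the optimal cost.
Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textit{Learning from weak labels} has mainly been concerned with recovering the risk or the posterior \citep{cid,ishida,feng,katsura}; see \citet{su} and \citet{survey} for recent developments.
Label differential privacy \citep{ghazi} and subset privacy \citep{wangding} protect the label of an individual while keeping the population distribution learnable.
Here the distribution is the secret.

In \textit{property elicitation}, it is known that convex surrogates and identifiable properties based on one observation need $K-1$ dimensions to determine the most probable class \citep{ramaswamy,frongillo}.
The one-draw case of our impossibility result is linear algebra of the same kind.
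\citet{casalaina} showed that several observations can greatly reduce the dimension needed for other properties.
With several draws the output distribution is nonlinear in the posterior, and the linear argument no longer applies.
Our argument follows the parity idea that shows that an orthant of $\R^d$ cannot be described by fewer than $d$ strict polynomial inequalities \citep{abr}.
It uses a simple form of monomialization, for which \citet{belotto} give a general theory.

A \textit{Bernoulli factory} turns a coin of unknown bias into a coin whose bias is a prescribed function of it.
The general theorems of \citet{keane} and \citet{paesleme} produce coins of locally constant bias, without bounds on the cost.
\citet{nacu} proved that exponential tails correspond to analytic functions, which implies our impossibility result for $K=2$ and exponential tails.
\citet{holtz} related polynomial tails to H\"older smoothness.
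An early analogue is the test of \citet{stein}, whose power does not depend on the variance, although no fixed sample size permits this \citep{dantzig}.

In contrast to these works, we locate the exact boundary between the two kinds of tails, prove that no dimension of a multiclass posterior can be hidden on one side of it, and determine the cost on the other side.

\section{Background}\label{sec:background}

\subsection{Supervised Learning from Candidate Labels}
Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$.
Let $\Delta$ be the set of distributions on $\mathcal Y$ and $\Delta^\circ$ its relative interior.
We write $e_y$ for the point mass at $y$ and $\bar e$ for the uniform distribution.
For a pattern with posterior $p=P(\cdot|x)$ and for $1\le N\le K-1$, \citet{katsura} generate an $N$-element set $Y\subset\mathcal Y$ with probability
\begin{equation}\label{eq:model}
P_N(Y|p)=\binom{K-1}{N-1}^{-1}\sum_{y\in Y}p_y .
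\end{equation}
Equivalently, one label is drawn from $p$ and $N-1$ others are added uniformly at random. Hence
\begin{equation}\label{eq:inclusion}
\Pr(y\in Y)=\frac{K-N}{K-1}\,p_y+\frac{N-1}{K-1},
\end{equation}
so the distribution of $Y$ determines $p$.

\subsection{Quasianalytic Functions}\label{sec:qa}
Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence such that
\begin{equation}\label{eq:dc}
\sum_{k\ge1}(k!\,M_k)^{-1/k}=\infty .
\end{equation}
A smooth function on an open subset of $\R^d$ belongs to the class $\C$ if, near each point, there are constants $A,B,j$ with $|\partial^\alpha f|\le AB^{|\alpha|}|\alpha|!\,M_{|\alpha|+j}$ for all multi-indices $\alpha$.
We use the following standard facts \citep{rsw,bm}. The second is the Denjoy--Carleman theorem.
\begin{itemize}
\item[(Q1)] $\C$ contains the real-analytic functions. It is closed under sums, products, differentiation, composition, and local inversion of maps with nonzero Jacobian.
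\item[(Q2)] If $f\in\C$ has a connected domain and zero Taylor series at one point, then $f\equiv0$.
\item[(Q3)] If the Taylor series of $f\in\C$ at $0$ is divisible by a monomial $u^\beta$, then $f=u^\beta g$ near $0$ with $g\in\C$.
\end{itemize}

\section{Formulation}\label{sec:formulation}
We fix a pattern and write $p$ for its posterior.
If $p$ has a unique largest coordinate, its index is the Bayes class $y^*(p)$.
For $0<\gamma<1$, let $\Delta_\gamma$ be the set of $p$ whose largest coordinate exceeds every other by at least $\gamma$.

\subsection{Generalization of Generation Model}
A \textit{protocol} is a randomized procedure that draws independent labels from $p$ one at a time.
It stops after $T$ draws, almost surely for every $p$, and releases a message $Z$ in an arbitrary measurable space.
Only $Z$ is released; the draws and their number stay with the annotator.
We write $q(p)$ for the distribution of $Z$, and $q_E(p)$ for the probability of an event $E$.
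Model \eqref{eq:model} is a protocol with $T=1$.

A protocol is \textit{Bayes-identifying} if $q(p)\ne q(p')$ whenever $p,p'\in\Delta^\circ$ have unique and different Bayes classes.
Without this property no learner is consistent for all posteriors, even when there is only one pattern.

\subsection{Assumption on the Number of Draws}
A \textit{gauge} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$, the ratio $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge\sqrt t$ for large $t$.
Every gauge is subadditive.
A protocol is \textit{$\omega$-light} if
\[
\sup_{p\in\Delta}\E_p\,e^{c\,\omega(T)}<\infty\quad\text{for some }c>0 .
\]
A protocol with bounded $T$ is $\omega$-light for every gauge. We define
\[
J(\omega)=\sum_{n\ge1}\frac{\sqrt{\omega(n)}}{n^{3/2}} .
\]
For example, if $a\ge0$ and $\omega(t)=t/\ln^a t$ for large $t$, then $J(\omega)<\infty$ exactly when $a>2$.

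\subsection{Threshold for Hiding the Posterior}

\begin{theorem}\label{thm:main}
Let $\omega$ be a gauge.
\begin{itemize}
\item[(a)] Suppose that $J(\omega)=\infty$.
For every $\omega$-light Bayes-identifying protocol, there are events $E_1,\dots,E_{K-1}$ such that the map $(q_{E_1},\dots,q_{E_{K-1}})$ is smooth on $\Delta^\circ$ and has nonzero Jacobian almost everywhere.
For almost every $p$, the set $\{p'\in\Delta^\circ:q(p')=q(p)\}$ is discrete, and it has at most $m^{K-1}$ points if $T\le m$.
\item[(b)] Suppose that $J(\omega)<\infty$.
For all $1\le N\le K-1$ and $\gamma,\eta\in(0,1)$, there is an $\omega$-light protocol that releases $N$ candidate labels with distribution
\begin{equation}\label{eq:hidden}
q(p)=P_N\bigl(\,\cdot\,\big|\,\theta(p)\,e_{y^*(p)}+(1-\theta(p))\,\bar e\bigr).
\end{equation}
Here $\theta(p)>0$ if the Bayes class is unique, $\theta(p)=0$ otherwise, and $\theta(p)=1-\eta$ for every $p\in\Delta_\gamma$.
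\end{itemize}
\end{theorem}

In case (a), an observer who knows a small neighborhood of a typical $p$ can estimate all its coordinates at the parametric rate, by inverting $K-1$ observed frequencies.
This includes posteriors far from the decision boundary.
It also follows that, for every $m$, the Bayes class is not a function of fewer than $K-1$ expectations of statistics of $m$ labels.

In case (b), suppose that every pattern has margin at least $\gamma$.
A dataset of any size can then be simulated exactly from the patterns and the Bayes classifier, so it contains no other information about $P(y|x)$.
Note that the dependence on $\theta$ near the boundary is unavoidable.
For any protocol, both $q_E$ and $1-q_E$ are sums of polynomials that are nonnegative on $\Delta$, so $q_E$ is continuous.
If $q$ depended only on the Bayes class, continuity at $\bar e$ would make it constant.

The released labels can be used with the additive losses of \citet{katsura}.
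If $\sum_y\mathcal L(f(x),y)$ is constant, then \eqref{eq:inclusion} and \eqref{eq:hidden} give
\[
\E\Bigl[\sum_{y\in Y}\mathcal L(f(x),y)\Bigr]
=\frac{K-N}{K-1}\,\E\bigl[\theta\,\mathcal L(f(x),y^*)\bigr]+\text{const},
\]
where $\theta$ and $y^*$ are evaluated at $P(\cdot|x)$.
The theorem also identifies all finite generation models that can hide the posterior in this way.

\begin{corollary}\label{cor:models}
Let $W_1,\dots,W_K$ be distributions on a finite set, not all equal, and let $0<\gamma<1$.
There is an $\omega$-light protocol with $q(p)=W_{y^*(p)}$ on $\Delta_\gamma$ if and only if $J(\omega)<\infty$ and all $W_y$ have the same support.
\end{corollary}

\section{Statistical Analysis}\label{sec:analysis}

\subsection{Notations}
We put $\rho_n=\sqrt{\omega(n)/n}$.
This sequence is positive and nonincreasing, and $J(\omega)=\sum_n\rho_n/n$.
By Cauchy condensation, $J(\omega)<\infty$ if and only if $\sum_j\rho_{2^j}<\infty$.
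The \textit{bias} of a coin is its probability of heads.
We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback--Leibler divergence, and $C_\omega$ for constants that depend only on $\omega$.

A \textit{chart} is a map, defined near $0\in\R^d$, that is a finite composition of maps of two types:
\begin{itemize}
\item monomial maps $u\mapsto\bigl(\prod_iu_i^{B_{ij}}\bigr)_{j\le d}$, where $B$ has positive integer entries and determinant $\pm1$;
\item local inverses of maps $u\mapsto(u_jh_j(u))_{j\le d}$, where each $h_j\in\C$ is positive.
\end{itemize}
A chart fixes $0$.
Off the coordinate hyperplanes, it is a local diffeomorphism with values off the coordinate hyperplanes.
Since $B$ is invertible modulo $2$, such a point is sent into the positive orthant if and only if it lies in the positive orthant.

\subsection{Evaluation of Leakage}
Theorem~\ref{thm:main}(a) rests on two lemmas.

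\begin{lemma}\label{lem:regular}
If $J(\omega)=\infty$ and a protocol is $\omega$-light, there is a class $\C$ as in Section~\ref{sec:qa} that contains the restriction of $q_E$ to $\Delta^\circ$ for every event $E$.
\end{lemma}

\begin{lemma}\label{lem:reflect}
Let $\F\subset\C$ be a family of functions on a connected open neighborhood of $0\in\R^d$.
Suppose that any $d$ of them have identically zero Jacobian.
Then there are a chart $\Phi$, a cube centered at $0$, and a change of coordinate signs $\sigma\ne\mathrm{id}$ such that $f\circ\Phi\circ\sigma=f\circ\Phi$ on the cube for every $f\in\F$.
\end{lemma}

Near $\bar e$, the posteriors with a given Bayes class form an orthant.
The lemmas therefore show that a protocol that loses one dimension must confuse two Bayes classes.
For bounded $T$, the leakage can also be bounded from below.
Let $p^{(x)}=(\frac{1+x}2,\frac{1-x}2,0,\dots,0)$.

\begin{proposition}\label{prop:panel}
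Suppose that $T\le m$, $\gamma\le1/3$, and $\mathrm{TV}(q(p^{(\gamma)}),q(p^{(-\gamma)}))\ge\tau$. Then
\[
\sup_{\gamma\le x\le3\gamma}\mathrm{TV}\bigl(q(p^{(x)}),q(p^{(\gamma)})\bigr)\ge\tfrac12\tau^2e^{-221m\gamma^2}.
\]
\end{proposition}

Thus, for fixed $\tau$, a bounded protocol needs $m=\Omega(\gamma^{-2}\ln n)$ to hide the posterior from an observer of $n$ releases, even approximately.
The expected cost of the next protocol does not depend on $n$.

\subsection{Evaluation of Annotation Cost}\label{sec:cost}
We now assume $J(\omega)<\infty$. Three lemmas provide the components of the protocol.

\begin{lemma}\label{lem:flat}
There are $\kappa\in(0,1/4]$, a function $\psi:[0,1]\to[0,1]$, and a procedure that turns a coin of unknown bias $g$ into a coin of bias $\frac12+\kappa\psi(g)$.
All three depend only on $\omega$.
The function $\psi$ is zero on $[0,\frac12]$, positive on $(\frac12,1]$, and one on $[\frac34,1]$.
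The number $S$ of tosses is chosen before the first toss, and $\E e^{a\omega(S)}<\infty$ for every $a>0$.
\end{lemma}

\begin{lemma}\label{lem:compose}
Suppose that a protocol makes $L$ calls to subroutines, where $\sup_p\E_pe^{a\omega(L)}<\infty$ for every $a>0$.
Suppose that there are $c,A>0$ such that the number $T_i$ of draws in each call satisfies $\E_p[e^{c\omega(T_i)}\mid\text{past}]\le A$ for all $p$.
Then the protocol is $\omega$-light.
\end{lemma}

\begin{lemma}\label{lem:tournament}
For $\gamma\le1/K$, there is a tournament that draws labels and eliminates classes until one winner remains, with the following properties.
A unique Bayes class wins with positive probability, and with probability at least $3/4$ if $p\in\Delta_\gamma$.
If $\tau_y$ is the number of draws made until $y$ is eliminated or wins, then always $\sum_y\tau_y\le3100/\gamma^2$.
\end{lemma}

Since $\Delta_\gamma$ grows as $\gamma$ decreases, it suffices to construct the protocol for $\gamma\le1/K$.
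Let $r_0$ be the least odd integer with $r_0\ge2/\kappa^2$, and put
\[
m_0=\lceil8/\gamma^2\rceil,\qquad R=1+\frac{(1-\eta)K}{\eta N},\qquad r=\lceil2\kappa^{-2}\ln(2R)\rceil .
\]
Define a distribution on the positive integers by $\nu_k=2^{-k}/\E e^{k\omega(S)}$ for $k\ge2$, with the remaining mass at $k=1$.
Every toss below uses fresh draws.
\begin{enumerate}
\item \textbf{Class coin of $y$.}
Choose $k\sim\nu$.
Apply Lemma~\ref{lem:flat} to the coin that shows heads when $y$ is the unique most frequent label among $km_0$ draws.
\item \textbf{Set coin of $A\subset\mathcal Y$.}
Run the tournament, stopping early if all classes in $A$ have been eliminated.
If the winner lies in $A$, toss its class coin. Otherwise toss a fair coin.
\item \textbf{Flat coin of $A$.}
Apply Lemma~\ref{lem:flat} to the majority of $r_0$ tosses of the set coin of $A$.
\item \textbf{Release.}
Choose an $N$-element set $Y$ uniformly.
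If $N\le K/2$, toss the flat coin of $Y$ a total of $r$ times, and let $Y$ pass if the fraction of heads is at least $(1+\kappa)/2$.
If $N>K/2$, toss the flat coin of $\mathcal Y\setminus Y$ instead, and let $Y$ pass if that fraction is less than $(1+\kappa)/2$.
Release $Y$ if it passes.
If it fails, release it with a fixed probability $\zeta$, chosen in Appendix~\ref{app:b}.
Repeat this step until a set is released.
\end{enumerate}

\begin{theorem}\label{thm:cost}
Let $1\le N\le K-1$, $0<\gamma\le1/K$, $0<\eta\le1/2$, and
\[
D=\frac{K-N}{K\gamma^2}\,\ln\frac{K}{N\eta}.
\]
Every protocol with $q(p)=P_N(\cdot\,|\,(1-\eta)e_{y^*(p)}+\eta\bar e)$ on $\Delta_\gamma$ satisfies $\sup_{p\in\Delta_\gamma}\E_pT\ge D/12$.
The protocol above satisfies $\sup_{p\in\Delta_\gamma}\E_pT\le C_\omega D$.
\end{theorem}

Taking $\omega(t)=\sqrt t$ makes the constant universal.
Note that the lower bound uses only two posteriors, whose Bayes classes differ.
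Hiding the posterior throughout $\Delta_\gamma$ thus costs only a constant factor more than producing these labels when there is nothing to hide.
The cost is of order $\gamma^{-2}\ln(K/\eta)$ for an ordinary label and $K^{-1}\gamma^{-2}\ln(1/\eta)$ for a complementary label.

\section{Conclusion}\label{sec:conclusion}
We determined when labels drawn from a posterior can be turned into supervision that teaches the Bayes classifier and withholds the posterior.
No bounded number of draws can hide even one dimension of it.
A random number of draws can hide all but one, exactly when its tail satisfies $J(\omega)<\infty$.
Under a margin condition the hiding is perfect, and we found its cost for every number of candidate labels.

The analysis assumes that the draws are independent and that their number is not observed.
The optimal cost for $\gamma>1/K$, and the number of dimensions that bounded protocols must reveal for general cost matrices, remain open.

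\appendix

\section{Proof of Lemma~\ref{lem:regular}}
Write $q_E=\sum_{n\ge0}q_{E,n}$, where
\[
q_{E,n}(p)=\Pr\nolimits_p(T=n,\ Z\in E)=\sum_{y_1,\dots,y_n}a(y_1,\dots,y_n)\,p_{y_1}\cdots p_{y_n}.
\]
This is a homogeneous polynomial with nonnegative coefficients.
By Markov's inequality, it is at most $Ae^{-c\omega(n)}$ on $\Delta$.

Let $w\in\mathbb C^K$ satisfy $\sum_yw_y=1$ and $\operatorname{Re}w_y\ge\epsilon>0$ for all $y$.
Then $|w_y|\le\operatorname{Re}w_y+(\operatorname{Im}w_y)^2/(2\epsilon)$.
Replacing each $w_y$ by $|w_y|$ and normalizing, we obtain
\begin{equation}\label{eq:complex}
|q_{E,n}(w)|\le\Bigl(\sum_y|w_y|\Bigr)^nAe^{-c\omega(n)}
\le A\exp\Bigl(\frac{n\|\operatorname{Im}w\|_2^2}{2\epsilon}-c\,\omega(n)\Bigr).
\end{equation}

Fix affine coordinates on $\Delta^\circ$ and a compact subset of it.
Recall that $\rho_n\le\rho_1$ and $n\rho_n^2=\omega(n)$.
For a small $b>0$ and all $n\ge1$, the bound \eqref{eq:complex} is therefore at most $Ae^{-c\omega(n)/2}$ on the polydisc of radius $b\rho_n$ about any point of the compact set.
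Cauchy's estimate gives
\[
|\partial^\alpha q_{E,n}|\le A\,|\alpha|!\,(b\rho_n)^{-|\alpha|}e^{-c\omega(n)/2}.
\]
Let $(\mu_n)_{n\ge1}$ be the probability distribution proportional to $e^{-c\omega(n)/2}$, and put
\[
M_k=\sum_{n\ge1}\mu_n(\rho_1/\rho_n)^k .
\]
For large $n$ we have $\omega(n)\ge\sqrt n$ and $\rho_1/\rho_n\le n$, so every $M_k$ is finite.
These are the moments of a random variable that is at least one.
They are therefore nondecreasing and logarithmically convex, with $M_0=1$.
Summing the Cauchy estimates shows that $q_E$ is smooth, with $|\partial^\alpha q_E|\le A'(b\rho_1)^{-|\alpha|}|\alpha|!\,M_{|\alpha|}$ on the compact set.

It remains to check \eqref{eq:dc}.
The terms with $n\le k^4$ contribute at most $(\rho_1/\rho_{k^4})^k$ to $M_k$.
For large $k$, a term with $n>k^4$ is at most a constant times $\exp(n^{1/4}\ln n-c\sqrt n/2)$, which is summable in $n$.
Thus $M_k\le C(\rho_1/\rho_{k^4})^k$, and $(k!M_k)^{-1/k}\ge c'\rho_{k^4}/k$.
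By condensation, $\sum_k\rho_{k^4}/k$ diverges together with $\sum_j\rho_{16^j}$.
By monotonicity, the latter diverges together with $\sum_j\rho_{2^j}$, and hence with $J(\omega)$.
\qed

\section{Proof of Lemma~\ref{lem:reflect}}
Choose $f_1,\dots,f_s\in\F$ such that $\Omega=df_1\wedge\dots\wedge df_s$ is not identically zero, with $s$ maximal. If $s=0$, put $\Omega=1$.
Then $s<d$ and $df\wedge\Omega=0$ for every $f\in\F$.
By (Q2), $\Omega$ is nonzero on a dense set.

For a chart $\Phi$, let $\Lambda_\Phi$ be the linear space of all $\alpha\in\R^d$ such that
\[
\Bigl(\sum_i\alpha_i\frac{du_i}{u_i}\Bigr)\wedge\Phi^*\Omega=0
\]
near $0$, off the coordinate hyperplanes.
There are such points arbitrarily close to $0$ at which $\Phi^*\Omega$ is a nonzero wedge product of $s$ covectors.
Hence $\dim\Lambda_\Phi\le s<d$.
Choose $\Phi$ so that $\Lambda=\Lambda_\Phi$ has maximal dimension.

We claim that, for every $f\in\F$, all exponents in the Taylor series of $f\circ\Phi$ at $0$ lie in $\Lambda$.
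Suppose that this fails for some $f$.
Fix $w\in(0,\infty)^d$ with rationally independent coordinates, and call $\langle w,\alpha\rangle$ the weight of $\alpha$.
Let $\beta$ be the exponent of $f\circ\Phi$ that has least weight among those outside $\Lambda$.
Subtract from $f\circ\Phi$ its finitely many Taylor terms of smaller weight, and call the result $g$.
The subtracted monomials have exponents in $\Lambda$, so
\begin{equation}\label{eq:dependent}
dg\wedge\Phi^*\Omega=0 .
\end{equation}
Moreover, $\beta$ is the unique exponent of least weight in $g$.

By Dickson's lemma, there is a finite set $\mathcal A$ of exponents of $g$ other than $\beta$ such that every exponent of $g$ other than $\beta$ dominates a member of $\mathcal A$ coordinatewise.
The open cone
\[
\{b\in(0,\infty)^d:\ \langle b,\alpha-\beta\rangle>0\text{ for all }\alpha\in\mathcal A\}
\]
contains $w$.
It also contains a basis of $\mathbb Z^d$: take a primitive integer vector in the cone, complete it to a basis, and add large multiples of it to the other basis vectors.
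Let $B$ have these vectors as rows, and let $\mu$ be the corresponding monomial map.
Composition with $\mu$ turns $u^\alpha$ into $u^{B\alpha}$, and $B\alpha\ge B\beta$ coordinatewise for every exponent $\alpha$ of $g$.
By (Q3),
\[
g\circ\mu=u^{B\beta}h(u),\qquad h\in\C,\quad h(0)\ne0 .
\]
Replacing $g$ by $-g$ if necessary, we assume $h>0$.

We have $B\Lambda\subset\Lambda_{\Phi\circ\mu}$ and $B\beta\notin B\Lambda$.
Choose $\lambda\in\R^d$ orthogonal to $B\Lambda$ with $\langle\lambda,B\beta\rangle=1$.
Passing to the coordinates $v_i=u_ih(u)^{\lambda_i}$ gives a new chart $\Phi'$, and
\[
\sum_i\alpha_i\frac{dv_i}{v_i}=\sum_i\alpha_i\frac{du_i}{u_i}+\langle\lambda,\alpha\rangle\frac{dh}{h}.
\]
For $\alpha\in B\Lambda$, the last term vanishes.
For $\alpha=B\beta$, the right side equals $d(g\circ\mu)/(g\circ\mu)$.
By \eqref{eq:dependent}, the space $\Lambda_{\Phi'}$ contains both $B\Lambda$ and $B\beta$.
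This contradicts maximality and proves the claim.

The integer vectors in $\Lambda$ span a proper rational subspace.
They are therefore orthogonal to a primitive integer vector $t$.
Put $\sigma(u)=((-1)^{t_i}u_i)_i$, which is not the identity because some $t_i$ is odd.
By the claim, $f\circ\Phi\circ\sigma-f\circ\Phi$ has zero Taylor series for every $f\in\F$.
All these functions are defined on one cube centered at $0$, where they vanish by (Q2).
\qed

\section{Proof of Theorem~\ref{thm:main}(a)}
Put $d=K-1$, and use the affine coordinates $x_j=p_1-p_{j+1}$ on $\Delta^\circ$.
The origin is $\bar e$, and the positive orthant consists of the posteriors with unique Bayes class $1$.
By Lemma~\ref{lem:regular}, the family $\F$ of all $q_E$ lies in a class $\C$.

Suppose that any $d$ members of $\F$ have identically zero Jacobian, and take $\Phi$ and $\sigma$ from Lemma~\ref{lem:reflect}.
For small $u$ in the positive orthant, the posteriors $p=\Phi(u)$ and $p'=\Phi(\sigma u)$ satisfy $q(p)=q(p')$.
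The Bayes class of $p$ is $1$, whereas $p'_j>p'_1$ for some $j$.
The map $u\mapsto\Phi(\sigma u)$ is open, so $u$ can be chosen such that $p'$ has no ties.
This contradicts the assumption that the protocol is Bayes-identifying.

Hence some $Q=(q_{E_1},\dots,q_{E_d})$ has a Jacobian $G\in\C$ that is not identically zero.
By (Q2), each zero of $G$ lies in one of the countably many smooth hypersurfaces $\{\partial^\alpha G=0,\ \nabla\partial^\alpha G\ne0\}$.
Thus $G\ne0$ almost everywhere.

By Sard's theorem, the critical values of $Q$ form a null set.
Their preimage is also null, because $Q$ is a local diffeomorphism wherever $G\ne0$.
For almost every $p$, all solutions $p'\in\Delta^\circ$ of $Q(p')=Q(p)$ are therefore nondegenerate, and so isolated.
If $T\le m$, these are $d$ polynomial equations of degree at most $m$, and B\'ezout's theorem allows at most $m^d$ nondegenerate solutions.
\qed

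\section{Proof of Proposition~\ref{prop:panel}}
We may assume that the protocol always draws $m$ labels.
Choose an event $E$ such that the polynomial $F(x)=q_E(p^{(x)})-q_E(p^{(\gamma)})$ satisfies $|F(-\gamma)|\ge\tau$.
For complex $x$,
\[
|F(x)|\le1+\Bigl(\frac{|1+x|+|1-x|}2\Bigr)^m\le2(1+|x|^2)^{m/2}.
\]
Substitute $x=\gamma(2+(w+w^{-1})/2)$, and let $\delta$ be the supremum in the statement.
On $|w|=1$ we have $x\in[\gamma,3\gamma]$, so $|F|\le\delta$.
On $|w|=36$ we have $|x|\le21\gamma$, so $|F|\le2e^{221m\gamma^2}$.
The point $x=-\gamma$ corresponds to $w=-3-\sqrt8$, whose modulus lies between $1$ and $6$.
Hadamard's three-circles theorem gives $\tau^2\le2\delta e^{221m\gamma^2}$.
\qed

\section{Proof of Lemma~\ref{lem:flat}}
We first construct $\psi$ by an infinite convolution, as in \citet{ingham}.
Put $n_j=2^j$, $\omega_j=\omega(n_j)$, and $\xi_j=\sqrt{n_j\omega_j}$.
We have $\omega_j\to\infty$ and $\sum_j\omega_j/\xi_j=\sum_j\rho_{2^j}<\infty$.
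Hence there are positive integers $k_j$ with
\[
k_j/\omega_j\to\infty,\qquad\sum_jk_j/\xi_j<\infty .
\]
Choose $j_0\ge1$ with $\sum_{j\ge j_0}3k_j/\xi_j<1/8$.
Let $X$ be a sum of independent centered uniform variables: $k_j$ of half-width $3/\xi_j$ for each $j\ge j_0$, and one more that brings the total half-width to $1/8$.
Then $X$ has a density and support $[-\frac18,\frac18]$.
Its characteristic function has modulus at most $e^{-k_j}$ when $|\xi|\ge\xi_j$ and $j\ge j_0$.

The function $\psi(g)=\Pr(g+X\in[\frac58,2])$ has the required values on $[0,1]$.
Partition $\R$ into $I_{j_0-1}=\{|\xi|<\xi_{j_0}\}$ and $I_j=\{\xi_j\le|\xi|<\xi_{j+1}\}$ for $j\ge j_0$, and reset $k_{j_0-1}=0$.
Fourier inversion gives
\[
\psi(g)=\int h(\xi)e^{\mathrm i\xi g}\,d\xi,\qquad|h|\le e^{-k_j}\text{ on }I_j .
\]
The function $h$ is integrable by the estimate below.

We next estimate $e^{\mathrm i\xi g}$ without bias.
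If the number of tosses is Poisson with mean $n$ and $H$ of them are heads, then $H$ is Poisson with mean $ng$. Therefore
\begin{equation}\label{eq:poisson}
\E(1+\mathrm i\xi/n)^H=e^{\mathrm i\xi g}.
\end{equation}
Define a measure on pairs $(\xi,s)\in\R\times\{0,1,\dots\}$ by
\[
\mathfrak m(d\xi,s)=|h(\xi)|\,e^{-n_j}\frac{n_j^s}{s!}\Bigl(1+\frac{\xi^2}{n_j^2}\Bigr)^{s/2}d\xi\qquad(\xi\in I_j).
\]
On $I_j$ we have $\xi^2\le4n_j\omega_j$.
We also have $\omega(s)\le\omega_j(1+s/n_j)$ and $\omega_j/n_j\le\omega(1)$.
For every $a\ge0$, it follows that
\begin{align*}
\int e^{a\omega(s)}d\mathfrak m
&\le\sum_j2\xi_{j+1}\,e^{-k_j+a\omega_j}\exp\bigl(n_j(e^{(a+2)\omega_j/n_j}-1)\bigr)\\
&\le\sum_j2\xi_{j+1}\,e^{-k_j+C\omega_j},
\end{align*}
where $C$ depends only on $a$ and $\omega$.
The sum is finite because $\xi_{j+1}=O(2^j)$, $k_j/\omega_j\to\infty$, and $\omega_j\ge2^{j/2}$ for large $j$.

Let $V$ be the total mass of $\mathfrak m$.
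The procedure samples $(\xi,S)$ from $\mathfrak m/V$, tosses the coin $S$ times, and counts the number $H$ of heads.
With $j$ determined by $\xi\in I_j$, it computes
\[
U=\operatorname{Re}\Bigl[\frac{h(\xi)}{|h(\xi)|}\Bigl(1+\frac{\mathrm i\xi}{n_j}\Bigr)^H\Bigr]\Bigl(1+\frac{\xi^2}{n_j^2}\Bigr)^{-S/2}\in[-1,1].
\]
By \eqref{eq:poisson} and Fubini's theorem, $\E U=\psi(g)/V$. Taking $g=1$ shows that $V\ge1$.
The procedure returns heads with probability $\frac12+U/4$, which proves the lemma with $\kappa=1/(4V)$.
\qed

\section{Proof of Lemma~\ref{lem:compose}}
Put $T_i=0$ for $i>L$. Fix $l\ge1$ and let $t=\omega(l)/l$.
Apply the inequality $\omega(s)\le\omega(l)+ts$ to the sum of those $T_i$ that are at most $l$, and subadditivity to the others. This gives
\[
\omega(T_1+\dots+T_l)\le\omega(l)+\sum_{i\le l}X_i,\qquad X_i=\min\{tT_i,\omega(T_i)\}.
\]
Let $b=c/2$.
Since $\omega(s)\ge\sqrt s$ for large $s$, there is a constant $C$ with $s\le Ce^{b\omega(s)}$ for all $s\ge0$. Thus
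\[
e^{bX_i}\le1+bX_ie^{bX_i}\le1+bCt\,e^{c\omega(T_i)} .
\]
Taking conditional expectations successively yields $\E_pe^{b\omega(T_1+\dots+T_l)}\le e^{C'\omega(l)}$, with $C'$ independent of $l$ and $p$.
By the Cauchy--Schwarz inequality,
\[
\E_pe^{b\omega(T)/2}\le1+\sum_{l\ge1}\Pr\nolimits_p(L=l)^{1/2}e^{C'\omega(l)/2}.
\]
The assumption on $L$ with $a=C'+2$ bounds the summand by a constant times $e^{-\omega(l)}$, which is summable.
\qed

\section{Proof of Lemma~\ref{lem:tournament}}
The tournament halves the field in each round, in the spirit of \citet{evendar}, but lets frequent classes enter late.
Draw $64K$ labels, and let $\hat p$ be their empirical distribution.
Put $v_\ell=(3/2)^\ell/K$, and let $L$ be the first index with $v_L\ge3$.
Class $y$ enters in the first round $\ell\ge0$ with $v_\ell\ge\hat p_y$, so all classes enter before round $L$.

In each round $\ell<L$, pair the classes that are present, leaving at most one unpaired.
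Draw $m_\ell=\lceil32v_\ell/\gamma^2\rceil$ fresh labels, and eliminate the less frequent class of each pair, breaking ties arbitrarily.

We first bound the number of draws.
Let $a_\ell$ classes enter in round $\ell$, and let $s_\ell$ be present at its start, including those entering.
The entry rule gives $\sum_\ell a_\ell v_\ell\le\sum_y(\frac32\hat p_y+\frac1K)=\frac52$.
From $s_\ell-1\le a_\ell+(s_{\ell-1}-1)/2$, with $s_{-1}=0$, we obtain
\[
v_\ell(s_\ell-1)\le\sum_{k\le\ell}a_kv_k(3/4)^{\ell-k}.
\]
For $\ell=L$ this gives $s_L<2$, so exactly one class survives.
Summing over $\ell<L$ gives
\[
\sum_{\ell<L}v_\ell s_\ell\le10+\sum_{\ell<L}v_\ell\le19 .
\]
Since $\gamma\le1/K$, we have $v_\ell/\gamma^2\ge K$.
The number of draws up to the end of round $\ell$ is therefore at most $64K+33\sum_{k\le\ell}v_k/\gamma^2\le163v_\ell/\gamma^2$.
Charging each class to the last round $\ell<L$ in which it is present gives $\sum_y\tau_y\le163\cdot19/\gamma^2\le3100/\gamma^2$.

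We next bound the probability of winning.
A unique Bayes class $y^*$ wins if every draw equals $y^*$, which has positive probability.
Now let $p\in\Delta_\gamma$ and $p_*=p_{y^*}\ge1/K$.
By the Chernoff bound, $\hat p_{y^*}\ge p_*/2$ except with probability $e^{-8}$.
Given the past, $y^*$ loses to its opponent $y$ in round $\ell$ with probability at most
\[
\bigl(1-(\sqrt{p_*}-\sqrt{p_y})^2\bigr)^{m_\ell}\le e^{-m_\ell\gamma^2/(4p_*)}\le e^{-8v_\ell/p_*},
\]
again by the Chernoff bound.
The total failure probability is at most $e^{-8}+\sum_{k\ge0}e^{-4(3/2)^k}<1/4$.
\qed

\section{Proofs of Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:models}}\label{app:b}
We follow the four steps in Section~\ref{sec:cost}.

\paragraph{Class coin.}
Let $g_{y,k}$ be the probability that $y$ is the unique most frequent label among $km_0$ draws.
The class coin has bias $\frac12+\kappa\varphi_y$, where $\varphi_y=\sum_k\nu_k\psi(g_{y,k})$.
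If another class is at least as probable as $y$, then $y$ strictly outnumbers it with probability at most $1/2$, so $\varphi_y=0$.
If $y$ is the unique Bayes class, then $g_{y,k}\to1$ as $k\to\infty$, so $\varphi_y>0$.

Let $p\in\Delta_\gamma$, and let $\hat p$ be the empirical distribution of the $km_0$ draws.
The Bayes class is the unique most frequent label whenever $\|\hat p-p\|_2^2<\gamma^2/2$.
Since $\E\|\hat p-p\|_2^2\le1/m_0\le\gamma^2/8$, Markov's inequality gives $g_{y^*,k}\ge3/4$ for all $k$. Hence $\varphi_{y^*}=1$.

\paragraph{Set coin and flat coin.}
If $p$ has no unique Bayes class, all these coins are fair and the released set is uniform, as required.
Otherwise, let $\pi_y$ be the probability that $y$ wins the tournament.
The set coin of $A$ has bias
\[
\tfrac12+\kappa\sum_{y\in A}\pi_y\varphi_y=\tfrac12+\kappa\,\pi_{y^*}\varphi_{y^*}\,\mathbf 1[y^*\in A].
\]
If $y^*\notin A$, the majority of $r_0$ tosses is fair.
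If $y^*\in A$, its bias exceeds $1/2$ and does not depend on $A$.
On $\Delta_\gamma$ this bias is at least $1-e^{-2r_0(3\kappa/4)^2}\ge3/4$, by Hoeffding's inequality.
The flat coin therefore has bias
\[
\tfrac12+\kappa\,u(p)\,\mathbf 1[y^*\in A],
\]
where $u(p)\in(0,1]$ does not depend on $A$ and equals $1$ on $\Delta_\gamma$.

\paragraph{Release.}
A set $Y$ passes with some probability $a_1(u)$ if $y^*\in Y$, and $a_0(u)$ otherwise.
Both are positive, and $a_0(0)=a_1(0)$.
If $N\le K/2$, then $a_1$ is strictly increasing and $a_0$ is constant.
If $N>K/2$, then $a_1$ is constant and $a_0$ is strictly decreasing.
Hoeffding's inequality and the choice of $r$ give $a_0(1)\le1/(2R)$ and $a_1(1)\ge1/2$.

The release probabilities are $b_i(u)=\zeta+(1-\zeta)a_i(u)$.
The ratio $b_1(1)/b_0(1)$ is at least $R$ for $\zeta=0$ and equals $1$ for $\zeta=1$.
We choose $\zeta\in[0,1)$ so that it equals $R$. This choice does not depend on $p$.
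The released set has probability proportional to $b_1(u)$ if it contains $y^*$, and to $b_0(u)$ otherwise.
By \eqref{eq:model}, this is the distribution \eqref{eq:hidden} with $\theta$ defined by
\[
\frac{b_1(u)}{b_0(u)}=1+\frac{\theta K}{(1-\theta)N}.
\]
Thus $\theta>0$ when $u>0$, and $\theta=1-\eta$ when $u=1$.

\paragraph{Tail.}
A class coin uses $km_0S$ draws. By subadditivity and the choice of $\nu$,
\[
\E e^{\omega(km_0S)/m_0}\le\sum_k\nu_k\,\E e^{k\omega(S)}<\infty .
\]
A set coin adds a bounded number of draws.
A flat coin makes $r_0S$ calls to set coins, so it is $\omega$-light by Lemma~\ref{lem:compose}.
The same then holds for one trial of the release step.
For every $p$, a trial releases its set with probability at least $b_0(1)\ge1/(2R)$, so the number of trials has a geometric tail.
Since $J(\omega)<\infty$ implies $\omega(n)/n\to0$, Lemma~\ref{lem:compose} applies once more.
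This proves Theorem~\ref{thm:main}(b).
\qed

\medskip
We turn to the corollary.
Suppose that a protocol exists.
For each $y$, the set of $p\in\Delta_\gamma$ with $y^*(p)=y$ contains an open subset of $\Delta^\circ$.
If $J(\omega)=\infty$, Lemma~\ref{lem:regular} and (Q2) would make $q$ constant on $\Delta^\circ$, so all $W_y$ would be equal.
Further, the probability of an output is a sum of monomials in $p$ with nonnegative coefficients.
It is positive either everywhere or nowhere on $\Delta^\circ$, so the supports agree.

Conversely, suppose that $J(\omega)<\infty$ and that the supports agree. Let $\overline W$ be the average of the $W_y$.
For small $\eta>0$, each $G_y=(W_y-\eta\overline W)/(1-\eta)$ is a distribution, and the average of the $G_y$ is $\overline W$.
Run the protocol with $N=1$ to obtain a label $y$, and release a sample from $G_y$.
On $\Delta_\gamma$ the result has distribution $(1-\eta)G_{y^*}+\eta\overline W=W_{y^*}$.
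\qed

\section{Proof of Theorem~\ref{thm:cost}}
Put $x=K/(N\eta)\ge2$. Then $\sqrt x\le1+x/2\le R\le x$.

We first prove the upper bound.
A class coin uses $m_0\,\E S\sum_kk\nu_k\le C_\omega/\gamma^2$ draws on average.
The set coin of $A$ therefore uses at most $\sum_{y\in A}(\E\tau_y+\pi_yC_\omega/\gamma^2)$ draws on average, and the flat coin uses $r_0\E S$ times as many.
In each trial, $A$ is a uniformly random set of size $\min\{N,K-N\}$.
By Lemma~\ref{lem:tournament}, the expected cost of a trial is at most
\[
C_\omega\,r\,\frac{\min\{N,K-N\}}{K\gamma^2}.
\]
The trials are independent and identically distributed.
On $\Delta_\gamma$, each releases its set with probability at least $N/(2K)$.
By Wald's identity,
\[
\E_pT\le2C_\omega\,r\,\frac{\min\{N,K-N\}}{N\gamma^2}\le4C_\omega\,r\,\frac{K-N}{K\gamma^2}.
\]
Since $r\le C_\omega\ln x$, this proves the upper bound.

For the lower bound, take $p=p^{(\gamma)}$ and $p'=p^{(-\gamma)}$, which lie in $\Delta_\gamma$. We may assume $\E_pT<\infty$.
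Since $\gamma\le1/2$,
\[
\mathrm{KL}(p\|p')=\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2 .
\]
By Wald's identity \citep{wald}, the divergence between the two stopped sequences of draws is $\E_pT\cdot\mathrm{KL}(p\|p')$.
Data processing gives $\mathrm{KL}(q(p)\|q(p'))\le3\gamma^2\,\E_pT$.
The log-likelihood ratio of $q(p)$ to $q(p')$ at a set $Y$ is $(\mathbf 1[1\in Y]-\mathbf 1[2\in Y])\ln R$.
By \eqref{eq:inclusion},
\[
\mathrm{KL}(q(p)\|q(p'))=(1-\eta)\frac{K-N}{K-1}\ln R\ge\frac{K-N}{4K}\ln x .
\]
Hence $\E_pT\ge D/12$.
\qed

\end{document}
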